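# Tight conditional lower bounds for vector field consensus with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector field consensus (VFC) removes mismatches by searching a Gaussian reproducing kernel Hilbert space for a field that agrees with many of $N$ putative matches. Sparse approximation makes each step of its local optimization linear in $N$. We determine how fast a method with a global guarantee can be. The kernel, the input dimension $P$ and the output dimension are fixed, the data are worst-case, and the inlier tolerance is inverse polynomial in $N$. Exhaustive search over $M\asymp(\log N/\log\log N)^P$ basis functions takes time $N^{O(M)}$. We prove that time $N^{\Omega(M)}$ is necessary under the Exponential Time Hypothesis (ETH), even for an algorithm that may use a polynomially larger norm and tolerance. Under Gap-ETH, the same bound holds for every constant-factor approximation of the consensus. It also holds for approximating the log posterior of VFC, measured from the all-outlier model with noise level at least $1/N$. Under ETH, no polynomial-time algorithm approximates the consensus within a factor $N^{1/(\log\log N)^{C}}$, for a certain constant $C$. For $P\ge3$, some constant factor is out of reach in polynomial time under ETH even when 99% of the matches are inliers.

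**Keywords:** Vector field learning; Sparse approximation; Reproducing kernel Hilbert space; Mismatch removal; Hardness of approximation

## 1. Introduction

Let $S$ be a list of $N$ pairs $(\mathbf x,\mathbf y)\in\mathbb R^P\times\mathbb R^D$, of which an unknown part lies near the graph of a smooth vector field. Robust vector field learning asks for that part. In mismatch removal, $\mathbf x$ is a feature point and $\mathbf y$ its putative displacement, with $P=D=2$ for images and $P=D=3$ for surfaces.

Vector field consensus [1] measures smoothness by the norm of a reproducing kernel Hilbert space (RKHS) and fits a mixture of inliers and outliers by the EM algorithm. Ma et al. [2] restrict the field to $M\ll N$ basis functions. Their algorithm, SparseVFC, spends $O(M^2N)$ operations per iteration and works well with a Gaussian kernel and $M=15$. Their error bound concerns the convex problem solved within one iteration. It leaves open how the final inlier set compares with the best one.

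Sparse approximation also yields a global method, since one can try all coefficient vectors up to rounding. This costs $N^{O(M)}$, and at inverse polynomial accuracy it suffices to take $M\asymp(\log N/\log\log N)^P$. One might hope to do far better. The inputs lie in a space of fixed dimension, and the smallness of $M$ makes NP-hardness implausible.

In this paper we show, under standard complexity hypotheses, that this exhaustive search is optimal up to the constant in the exponent. For image pairs, the complexity of the problem is therefore $N^{\Theta((\log N/\log\log N)^2)}$.

### 1.1. Related work

Consensus maximization goes back to RANSAC [3]. Chin, Cai and Neumann [4] proved that for linear models it is NP-hard, APX-hard, and W[1]-hard in the dimension. Further hardness results appear in [5,6]. These reductions choose the measurement vectors freely in a space of growing dimension. Here a measurement is an evaluation of one fixed kernel at a point of $[0,1]^P$. Backurs, Indyk and Schmidt [7] give nearly quadratic conditional lower bounds for convex Gaussian kernel problems, with dimension and kernel width depending on $N$. We know of no earlier superpolynomial lower bound for our setting.

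The closest algebraic problem is polynomial reconstruction. It is NP-hard over large finite fields [8–10], for exact agreement with a polynomial of prescribed degree. Our setting requires hardness against approximate agreement with real polynomials of larger degree, using numbers of only $O(\log N)$ bits. When the inputs are random and a minority of them, placed at random, are outliers, robust polynomial regression is tractable [11,12].

Our upper bound is a routine algorithmic form of the covering estimates for the Gaussian RKHS, whose sharp order is due to Kühn [13]. The lower bounds borrow several classical devices. Encoding Boolean variables by residues goes back to Stockmeyer and Meyer [14]. Clearing denominators with an auxiliary polynomial is in the spirit of Welch and Berlekamp [15] and of Bombieri and Pila [16]. Embeddings of constraints in grids are common in geometric lower bounds [17].

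This paper contributes (i) a tight lower bound for consensus in the Gaussian RKHS in every fixed dimension; (ii) a trade-off between running time and approximation factor; (iii) a tight lower bound for the posterior that VFC optimizes; and (iv) a superpolynomial lower bound in three dimensions with few mismatches. Table 1 lists the bounds and their hypotheses, using the notation

$$M_R=M_R(N)=\left(\frac{\log N}{\log(R\log N)}\right)^P,\qquad 1\le R\le N. \tag{1}$$

**Table 1.** Time needed for approximation factor $R$, in the sense of Section 2.2.

| Problem | Upper bound | Lower bound | Hypothesis |
|---|---|---|---|
| Consensus, $R=1$ | $N^{O(M_1)}$ | $N^{\Omega(M_1)}$ | ETH |
| Consensus, any constant $R$ | $N^{O(M_1)}$ | $N^{\Omega(M_1)}$ | Gap-ETH |
| Consensus, $R$ as in Theorem 1 | $N^{O(M_R)}$ | $N^{\Omega(M_R/(\log\log N)^P)}$ | Gap-ETH |
| Log posterior, any constant $R$ | $N^{O(M_1)}$ | $N^{\Omega(M_1)}$ | Gap-ETH |
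| Consensus, $P\ge3$, 99% inliers, some $R>1$ | $N^{O(M_1)}$ | $2^{\Omega((\log N/\log\log N)^2)}$ | Gap-ETH |

Section 2 defines the problems and records the upper bound. Section 3 proves the lower bounds for consensus. Section 4 treats the VFC posterior and three-dimensional data, and Section 5 discusses limitations.

## 2. Consensus and sparse approximation

We first recall two properties of the Gaussian RKHS, then define the computational problems and solve them by exhaustive search. Throughout, the integers $P,D\ge1$ and the rationals $\beta,\lambda>0$ are fixed. Constants may depend on all fixed parameters, instances are taken sufficiently large, and $\log$ has base 2.

### 2.1. The Gaussian reproducing kernel Hilbert space

Let $\mathcal H_0$ be the RKHS of $e^{-\beta\|\mathbf x-\mathbf x'\|^2}$ on $\mathbb R^P$. Then $\mathcal H=\mathcal H_0^D$ is the space used for mismatch removal in [2]. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. There is a constant $C_1\ge1$ with the following properties.

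(i) If $\deg q\le d$ and $d\ge1$, then

$$\big\|q\,e^{-\beta\|\cdot\|^2}\big\|_{\mathcal H_0}\le(C_1d)^d|q|_1. \tag{2}$$

(ii) For every $f\in\mathcal H_0$, every cube of side $h$ and every $K$, some polynomial $q$ of degree at most $K$ satisfies, on that cube,

$$|f-q|\le\|f\|_{\mathcal H_0}\big(C_1h/\sqrt{K+1}\big)^{K+1}. \tag{3}$$

Property (i) holds because $\mathbf x^\nu e^{-\beta\|\mathbf x\|^2}$ has squared norm $\nu!/(2\beta)^{|\nu|}$ [18]. For (ii), differentiating the reproducing identity along a unit vector $j$ times gives

$$|\partial^jf|^2\le\|f\|^2_{\mathcal H_0}\,\beta^j(2j)!/j!\le\|f\|^2_{\mathcal H_0}(4\beta)^jj!.$$

Taylor's theorem and $j!\ge(j/e)^j$ then give (3).

### 2.2. Computational problems and hypotheses

The data $S$ form a multiset of $N$ matches in $[0,1]^P\times[-\frac12,\frac12]^D$, with rational coordinates of $O(\log N)$ bits. Write

$$\operatorname{con}(\rho,\epsilon)=\max_{\|\mathbf f\|_{\mathcal H}\le\rho}\#\{(\mathbf x,\mathbf y)\in S:\|\mathbf y-\mathbf f(\mathbf x)\|\le\epsilon\}.$$

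**Definition 1.** Fix $\alpha\in(0,\frac12]$. An algorithm *$R$-approximates the consensus* if it returns a number $V$ with

$$\operatorname{con}(1,1/N)/R\le V\le\operatorname{con}(N,N^{-\alpha}).$$

This definition favours the algorithm. It competes with fields of norm 1 at tolerance $1/N$, but may itself use norm $N$, tolerance $N^{-\alpha}$, and any basis functions.

Let $\phi_\sigma(\mathbf y)=(2\pi\sigma^2)^{-D/2}e^{-\|\mathbf y\|^2/2\sigma^2}$. The output domain has volume 1, so the log posterior of VFC is, up to an additive constant,

$$\Psi(\mathbf f,\sigma,\gamma)=\sum_{(\mathbf x,\mathbf y)\in S}\ln\big(1-\gamma+\gamma\,\phi_\sigma(\mathbf y-\mathbf f(\mathbf x))\big)-\frac\lambda2\|\mathbf f\|_{\mathcal H}^2. \tag{4}$$

It vanishes for the all-outlier model $\gamma=0$, $\mathbf f=0$. It is unbounded as $\sigma\to0$, so a floor on $\sigma$ is needed. Let $\Psi^*$ be its supremum over $\mathbf f\in\mathcal H$, $\gamma\in[0,1]$ and $\sigma\ge1/N$. An algorithm *$R$-approximates the log posterior* if it returns $V$ with $\Psi^*/R-1\le V\le\Psi^*$.

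Every summand in (4) is at most $D\ln N$, and is nonpositive when $\sigma\ge1$. Hence

$$\Psi(\mathbf f,\sigma,\gamma)>0\quad\Longrightarrow\quad\|\mathbf f\|_{\mathcal H}\le N\ \text{ and }\ \sigma\le1. \tag{5}$$

A *$\Delta$-formula* is a CNF formula in which each clause has one to three distinct variables and each variable occurs in one to $\Delta$ clauses. If it has $n$ variables and $m$ clauses, then $n/3\le m\le\Delta n$. It is *$\delta$-far* if every assignment violates at least $\delta m$ clauses. We use the hypotheses in their standard bounded-occurrence forms [19–22].

- **ETH.** For some $\Delta$ and $c>0$, satisfiability of $\Delta$-formulas cannot be decided in time $O(2^{cn})$.
- **Gap-ETH.** For some $\Delta$ and $\delta,c>0$, satisfiable and $\delta$-far $\Delta$-formulas cannot be distinguished in time $O(2^{cn})$.

By the quasi-linear PCP theorem [23], ETH implies the second statement with $2^{cn}$ replaced by $2^{n/\log^{C_0}n}$, for an absolute constant $C_0$. Our reductions are deterministic, so randomized versions of the hypotheses give the same bounds for randomized algorithms.

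### 2.3. Exhaustive search over a sparse model

**Proposition 1.** *For $1\le R\le N$, the consensus can be $R$-approximated in time $N^{O(M_R)}$ by searching over fields with $O(M_R)$ basis functions. The log posterior can be 1-approximated in time $N^{O(M_1)}$.*

**Proof.** Put $\Lambda=\log(R\log N)$, $h=1/\lfloor R^{1/P}\rfloor$ and $K=\lceil C\log N/\Lambda\rceil$, where $C$ is a large constant. Divide $[0,1]^P$ into at most $R$ cubes of side $h$. In one cube, take a regular grid of $(K+1)^P=O(M_R)$ centres.

Let $\|f\|_{\mathcal H_0}\le N$, and let $f^s$ be its orthogonal projection onto the span of the kernels at these centres. Then $f-f^s$ has norm at most $N$ and vanishes on the grid. Interpolation at $K+1$ equally spaced nodes has Lebesgue constant at most $2^K$. Applying (3) to $f-f^s$ therefore gives, on the cube,

$$|f-f^s|\le(1+2^{KP})N\big(C_1h/\sqrt K\big)^{K+1}\le2N^{1-C/(4P)}.$$

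The last step uses $\sqrt K/h\ge\frac12(KR)^{1/(2P)}$ and $KR\ge C2^\Lambda/\Lambda\ge\frac12C2^{\Lambda/2}$.

Let $\ell$ be the tensor Lagrange polynomial of a centre $\tilde{\mathbf x}$, so that $|\ell|_1\le(2K/h)^{KP}$. The coefficient of $f^s$ at $\tilde{\mathbf x}$ is the inner product of $f^s$ with $\ell(\mathbf x)e^{\beta\|\tilde{\mathbf x}\|^2-\beta\|\mathbf x\|^2}$. By (2), its absolute value is at most $N2^{O(K\log(K/h))}=N^{O(1)}$.

Rounding the coefficients thus gives a list of $N^{O(M_R)}$ fields. It approximates on the cube every field of norm at most $N$, to any prescribed inverse polynomial accuracy, and increases the norm by at most that accuracy.

Some cube contains a $1/R$ fraction of an optimal inlier set. For each cube, we run through the listed fields of norm at most 2 and count the residuals below $2/N$. The slack in Definition 1 absorbs numerical errors of size $N^{-2}$.

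For the posterior, take $R=1$ and use (5). Replacing $\gamma$ by $(1-N^{-2})\gamma$ loses at most $2/N$ and keeps the argument of every logarithm at least $N^{-2}$. In this range, (4) is $N^{O(1)}$-Lipschitz in $\sigma$, $\gamma$, the values of $\mathbf f$ and its norm. Hence it suffices to search the list together with a polynomial-size grid of pairs $(\sigma,\gamma)$. ∎

## 3. Lower bounds for consensus

Proposition 1 achieves $R=N^\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. The main theorem shows that little more is possible.

**Theorem 1.** *Fix $P,D,\beta$ and $\alpha$. Let $R=R(N)\ge2$ be eventually nondecreasing and computable in time polynomial in $N$, and suppose that*

$$\underline M_R(N):=\left(\frac{\log N}{\log R\,\log\log N}\right)^P\longrightarrow\infty.$$

*There are $c_0>0$ and an absolute constant $C$ such that the following hold.*

*(i) Under ETH, the consensus cannot be 1-approximated in time $O(N^{c_0M_1})$.*

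*(ii) Under Gap-ETH, it cannot be $R$-approximated in time $O(N^{c_0\underline M_R})$.*

*(iii) Under ETH, if $\underline M_R\ge(\log\log N)^C$, it cannot be $R$-approximated in time $O(N^{\underline M_R/(\log\log N)^C})$.*

For constant $R$ we have $\underline M_R\asymp M_1$, and in general $\underline M_R\ge M_R/(\log\log N)^P$. Part (iii) excludes polynomial time for $R=N^{1/(\log\log N)^{C+2}}$.

The proof stores an assignment in the residues of one integer polynomial modulo many primes. By the Chinese remainder theorem, a single evaluation can inspect a different location for each of several primes. The difficulty is that a competing field need not be close to any polynomial with integer coefficients. Lemma 2 overcomes this.

### 3.1. From fields to integer polynomials

Given positive integers $A,b,k,L$, put

$$h=2^{-\lceil b/k\rceil},\qquad\eta=2^{-(2P+8)b},\qquad K=4Ak,\qquad\mathbf x(\mathbf u)=h\mathbf u/L. \tag{6}$$

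**Lemma 1.** *For every $A$ there is $c>0$ such that the following hold, for all $\mathbf u\in[0,L]^P$, whenever $L\ge k+1$ and $k\log L\le cb$.*

*(a) Let $g$ have degree at most $k$ in each variable and coefficients of absolute value at most $2^{6b}$. Then $|\eta g(\mathbf u)|\le2^{-b}$, and some $f$ with $\|f\|_{\mathcal H_0}\le1$ satisfies $|f(\mathbf x(\mathbf u))-\eta g(\mathbf u)|\le2^{-2Ab}$.*

*(b) If $\|f\|_{\mathcal H_0}\le2^{Ab}$, then some real polynomial $q$ of degree at most $K$ satisfies $|f(\mathbf x(\mathbf u))-q(\mathbf u)|\le2^{-Ab}$.*

**Proof.** For small $c$ we have $k\le b$, the integer $b$ is large, and $h\le2^{-1/c}$ is small.

(a) The polynomial $\tilde g(\mathbf x)=\eta g(L\mathbf x/h)$ satisfies

$$|\tilde g|_1\le\eta\,2^{6b}(k+1)^PL^{Pk}h^{-Pk}\le\eta\,2^{6b}\,2^b\,2^{2Pb}=2^{-b}.$$

This gives the first assertion. Let $E(z)=\sum_{j<2Ak}z^j/j!$ and

$$f(\mathbf x)=\tilde g(\mathbf x)\,E(\beta\|\mathbf x\|^2)\,e^{-\beta\|\mathbf x\|^2}.$$

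On $[0,h]^P$ we have $z=\beta\|\mathbf x\|^2\le h$, so $0\le1-E(z)e^{-z}\le z^{2Ak}\le2^{-2Ab}$. By (2), the norm of $f$ is at most $(C_1d)^de^{\beta P}2^{-b}$ with $d=(P+4A)k$. This is at most 1 for small $c$, since $d\log(C_1d)=O(k\log L)$.

(b) Apply (3) and $C_1h\le h^{1/2}$. The error is at most $2^{Ab}h^{K/2}\le2^{-Ab}$. ∎

**Lemma 2.** *Let $K\ge1$ and $L\ge2$ be integers, and let $g$ be any real polynomial of degree at most $K$ in $P$ variables. There are polynomials $U,W$ with integer coefficients, $W\ne0$ and $\deg W\le K$, such that on $[0,L]^P$*

$$|Wg-U|\le\tfrac14,\qquad|W|\le L^{C_2K},\qquad\text{where }C_2=2^{P+3}P.$$

**Proof.** This is Dirichlet's pigeonhole argument. Put

$$d_1=\binom{K+P}P,\qquad d_2=\binom{2K+P}P\le2^Pd_1,\qquad Z=4d_2L^{2K},\qquad H=Z^{2^P}.$$

There are $(H+1)^{d_1}>Z^{d_2}$ polynomials of degree at most $K$ with coefficients in $\{0,\dots,H\}$. Multiply each by $g$ and reduce the $d_2$ coefficients modulo 1. Two of the results lie in the same box of side $1/Z$.

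Let $W$ be the difference of these two polynomials, and obtain $U$ by rounding the coefficients of $Wg$. Then $|Wg-U|\le d_2L^{2K}/Z=\frac14$. Since $d_1\le L^{KP}$ and $Z\le L^{6KP}$, we also have $|W|\le d_1HL^K\le L^{C_2K}$. ∎

The bound on $W$ does not depend on the size of $g$. Consequently a nonzero value of $W$ can be divisible by only a few of the primes used below.

### 3.2. The reduction

**Proposition 2.** *Fix $\Delta$, $\delta\in(0,1)$ and $\alpha$. There are an integer $A$ and a constant $c>0$ with the following property. Suppose we are given a $\Delta$-formula with $n$ variables and positive integers $b,k,t$ satisfying*

$$n\le bk^P\le2n,\qquad kt\log n\le cb. \tag{7}$$

*In time $2^{O(b)}$ we can construct data of size $N\in(2^{Ab-1},2^{Ab}]$ and an integer $T\ge N^{1-\alpha}$ such that:*

*(a) if the formula is satisfiable, then $\operatorname{con}(1,N^{-2})\ge T$;*

*(b) if it is $\delta$-far, then $\operatorname{con}(N,N^{-\alpha})\le(1-\delta/4)^tT$.*

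*For $t=1$, a variant of the construction satisfies (a) and:*

*(c) if the formula is unsatisfiable, then $\operatorname{con}(N,N^{-\alpha})<T$.*

**Proof.** Set

$$A=\big\lceil2\big(1+(2P+8)(2D+2)\big)/\alpha\big\rceil,\qquad r=\lceil288A\Delta/\delta\rceil.$$

The constant $c$ is chosen last, small in terms of all the others. Let $L=n^{6t}$ and $w=\lceil\log n\rceil$, and use the notation (6). By (7), $k\log L\le6cb$, so Lemma 1 applies. We also have $K\le rk\le n\le L\le2^b$.

*Step 1: storing the variables.* Let $s=r^P\lceil2b/(r^Pw)\rceil$. Then $2b\le sw\le3b$ and $4\Delta<s\le6n$. Choose $s$ distinct primes in $(2n,n^2]$, which is possible for large $n$. Their product is at most $2^{2sw}\le2^{6b}$.

Split $G=\{0,\dots,rk-1\}^P$ into $r^P$ subcubes with $k$ points per side. Assign a subcube $G_p$ to each chosen prime $p$, using every subcube exactly $s/r^P$ times. A *register* is a pair $(p,\mathbf a)$ with $\mathbf a\in G_p$. Its content will be a number in $\{0,\dots,p-1\}$, and the lowest $w$ binary digits of that number are its *slots*. Note that $2^w<p$.

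Place the variables in distinct slots, so that variables sharing a clause use different primes. This can be done greedily. There are at least $2n$ slots, so at most $s/2$ primes are full at any time, and at most $2\Delta$ others are forbidden.

*Step 2: tests.* A *test* is a sequence of $t$ clauses, no two of which use a common prime. Any $t-1$ clauses share a prime with at most

$$3t\cdot wk^P\cdot\Delta\le12\Delta cn\le\delta m/4$$

clauses. The number of tests therefore lies between $((1-\delta/4)m)^t$ and $m^t\le L$.

A test $\tau$ uses at most $3t$ registers, with distinct primes whose product is at most $L$. By the Chinese remainder theorem, there is an integer point $\mathbf u_\tau\in[0,L]^P$ such that

$$\mathbf u_\tau\equiv\mathbf a\pmod p\quad\text{for every register }(p,\mathbf a)\text{ of }\tau. \tag{8}$$

Say that $\tau$ *accepts* an integer $v$ if all its clauses are satisfied when each of its registers $(p,\mathbf a)$ has content $v\bmod p$. The accepted integers form a nonempty periodic set with period at most $L$.

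*Step 3: matches.* Let $\xi=\eta^{2D+2}$ and $\Theta=\eta/\xi$, which is a power of two. Let

$$J=\{-1/(2\eta),\dots,1/(2\eta)-1\}^D.$$

For each test $\tau$ and each $\mathbf j\in J$, let $v$ be the least integer at least $\Theta j_1$ that $\tau$ accepts. Create a match with input $\mathbf x(\mathbf u_\tau)$ and output

$$\mathbf y_{\tau,\mathbf j}=(\xi v,\eta j_2,\dots,\eta j_D).$$

The outputs of each test form an almost regular grid:

$$\|\mathbf y_{\tau,\mathbf j}-\eta\mathbf j\|\le L\xi\le\eta^{2D+1}. \tag{9}$$

This gives $N_0\le1/\xi$ matches. Repeat each $\mu=\lfloor2^{Ab}/N_0\rfloor$ times, and let $T$ be $\mu$ times the number of tests. The choice of $A$ gives

$$N^{-\alpha}\le2^{-b}\xi,\qquad T=\eta^DN\ge N^{1-\alpha}. \tag{10}$$

*Step 4: proof of (a).* Write a satisfying assignment into the registers, with all unused digits zero. For each prime $p$, interpolation on $G_p$ gives a polynomial $g_p$ over $\mathbb F_p$, of degree less than $k$ in each variable, such that $\Theta g_p(\mathbf a)$ is the content of $(p,\mathbf a)$.

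Apply the Chinese remainder theorem to each coefficient. This gives an integer polynomial $g$, with coefficients in $[0,2^{6b})$, that is congruent to every $g_p$. By (8), each test $\tau$ accepts $\Theta g(\mathbf u_\tau)$.

By Lemma 1(a), $\mathbf j=(g(\mathbf u_\tau),0,\dots,0)$ belongs to $J$. The corresponding output is exactly $(\eta g(\mathbf u_\tau),0,\dots,0)$. The field $(f,0,\dots,0)$ supplied by that lemma fits all these outputs to within $2^{-2Ab}\le N^{-2}$.

*Step 5: decoding an arbitrary field.* Let $\|\mathbf f\|_{\mathcal H}\le N$. Say that $\mathbf f$ *passes* $\tau$ if it fits one of the outputs of $\tau$ to within $N^{-\alpha}$. By (9) and (10), it fits at most one of them. Its number of inliers is thus $\mu$ times the number of passed tests.

Apply Lemma 1(b) to the first component of $\mathbf f$, and put $g=q/\xi$. For every passed test there is an accepted integer $v_\tau$ with

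$$|g(\mathbf u_\tau)-v_\tau|\le2^{1-b}. \tag{11}$$

Take $U,W$ from Lemma 2. On $[0,L]^P$ we have $|W|\le2^{\theta b}$, where $\theta=24AC_2c$. For small $c$, the integer $W(\mathbf u_\tau)v_\tau-U(\mathbf u_\tau)$ has absolute value at most $\frac14+2^{1-b+\theta b}<1$. Hence

$$W(\mathbf u_\tau)\,v_\tau=U(\mathbf u_\tau). \tag{12}$$

Call a register $(p,\mathbf a)$ *erased* if $p$ divides $W(\mathbf a)$. Give erased registers content 0, and give every other register the content $U(\mathbf a)W(\mathbf a)^{-1}\bmod p$. This defines one assignment to all variables.

By (8) and (12), every unerased register $(p,\mathbf a)$ of a passed test $\tau$ has content $v_\tau\bmod p$. Thus each clause of a passed test either is satisfied by this assignment or uses an erased register.

*Step 6: proof of (b).* By the Schwartz–Zippel bound, $W$ vanishes at no more than $K(rk)^{P-1}$ points of $G$. Each point belongs to $s/r^P$ registers. At any other point of $G$, the value of $W$ is a nonzero integer of absolute value at most $2^{\theta b}$, so at most $\theta b/w$ of the primes divide it. The number of variables in erased registers is therefore at most

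$$w\left(\frac{K(rk)^{P-1}s}{r^P}+(rk)^P\frac{\theta b}w\right)\le\left(\frac{24A}r+2r^P\theta\right)n\le\frac{\delta n}{6\Delta}.$$

These variables occur in at most $\delta n/6\le\delta m/2$ clauses.

If the formula is $\delta$-far, all passed tests thus draw their clauses from one set of at most $(1-\delta/2)m$ clauses. The fraction of tests passed is at most

$$\left(\frac{1-\delta/2}{1-\delta/4}\right)^t\le(1-\delta/4)^t.$$

*Step 7: proof of (c).* Take $t=1$. Before Step 3, add one test at each $\mathbf u\in\{0,\dots,K\}^P$ that accepts every integer. There are at most $2^b$ new tests, so (10) and the proof of (a) remain valid.

Suppose $\mathbf f$ passes every test. Expand the polynomial $g$ of Step 5 in the Newton basis $\prod_i\binom{u_i}{\nu_i}$, $|\nu|\le K$. Its coefficients are finite differences on the new grid. By (11), they lie within $2^{K+1-b}$ of integers.

Rounding them gives an integer-valued polynomial $g_0$. At integer points of $[0,L]^P$,

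$$|g-g_0|\le(K+1)^P2^{K+1-b}L^K<\tfrac14.$$

Hence $v_\tau=g_0(\mathbf u_\tau)$ for every test, and (12) holds with the integer polynomials $W=K!$ and $U=K!\,g_0$. No register is erased, because every chosen prime exceeds $K$. The assignment of Step 5 therefore satisfies every clause. ∎

### 3.3. Choice of parameters

**Proof of Theorem 1.** We begin with (ii). Take $\Delta,\delta$ from Gap-ETH and $A,c$ from Proposition 2. For large $b$, define

$$t(b)=\big\lceil(4/\delta)\log R(2^{Ab})\big\rceil,\qquad k(b)=\left\lfloor\frac{cb}{(P+1)\,t(b)\log b}\right\rfloor.$$

Then $k(b)^P\asymp\underline M_R(2^{Ab})\to\infty$. Since $t$ is nondecreasing, $k(b)\le(1+o(1))k(b-1)$.

Given a formula with $n$ variables, take the least $b$ with $b\,k(b)^P\ge n$. For large $n$ we have $b\,k(b)^P\le2n$ and $n\le b^{P+1}$, so (7) holds. Moreover $(1-\delta/4)^t<1/R(N)$. By Proposition 2, an $R$-approximation distinguishes satisfiable from $\delta$-far formulas.

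We have $\log N\asymp b$ and $\log\log N\asymp\log n$. Monotonicity of $R$ and minimality of $b$ give

$$\underline M_R(N)\log N=O\big(b\,k(b-1)^P\big)=O(n).$$

The reduction takes time $2^{O(b)}=2^{o(n)}$, and the supposed algorithm takes time $2^{O(c_0n)}$. For small $c_0$, this contradicts Gap-ETH.

For (iii), take $C=C_0+1$ and use the consequence of ETH stated in Section 2.2. Both running times are now $2^{O(n/\log^Cn)}$, again a contradiction. For (i), take $t(b)=1$ and use Proposition 2(c). ∎

## 4. Application to mismatch removal

### 4.1. The posterior of vector field consensus

VFC estimates its own noise level and inlier ratio. It might therefore attain a large posterior with a broad Gaussian that fits no match accurately. The almost regular grids (9) prevent this, as the following lemma shows. It is proved in Appendix A.

**Lemma 3.** *There is a constant $C_3$, depending only on $D$, with the following property. Suppose $\|\mathbf y_{\mathbf j}-\eta\mathbf j\|\le\eta^{2D+1}$ for all $\mathbf j\in J$. Then for all $\mathbf z\in\mathbb R^D$, $\gamma\in[0,1]$ and $0<\sigma\le1$,*

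$$\sum_{\mathbf j\in J}\ln\big(1-\gamma+\gamma\phi_\sigma(\mathbf y_{\mathbf j}-\mathbf z)\big)\le C_3\big(1+\ln(1/\sigma)\big).$$

**Theorem 2.** *Fix $P,D,\beta,\lambda$ and any constant $R\ge1$. Under Gap-ETH, there is $c_0>0$ such that the log posterior, with $\sigma\ge1/N$, cannot be $R$-approximated in time $O(N^{c_0M_1})$. Under ETH, it cannot be $R$-approximated in time $O(N^{M_1/(\log\log N)^C})$, with $C$ as in Theorem 1.*

**Proof.** Use the data of Proposition 2, with a small constant $\alpha$ and a large constant $t$.

Suppose the formula is satisfiable. Take the field from part (a), with $\sigma=1/N$ and $\gamma=\eta^D=T/N$. Since $\eta\ge N^{-1/2}$, each of the $T$ fitted matches contributes at least

$$D\ln(\eta N)-O(1)\ge\tfrac12\ln N-O(1).$$

The other matches together contribute at least $N\ln(1-\gamma)\ge-2T$, and the penalty is at most $\lambda/2$. Hence $\Psi^*\ge\frac13T\ln N$.

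Now suppose the formula is $\delta$-far. By (5), we may assume $\|\mathbf f\|_{\mathcal H}\le N$ and $\sigma\le1$. There are two cases.

If $\sigma\le N^{-2\alpha}$, a residual larger than $N^{-\alpha}\ge\sqrt\sigma$ has density at most $\sigma^{-D}e^{-1/(2\sigma)}\le1$, so its contribution is nonpositive. Part (b) gives

$$\Psi\le(1-\delta/4)^t\,TD\ln N.$$

If $\sigma>N^{-2\alpha}$, regard the data as $T$ groups, each with a common input and with outputs satisfying (9). Lemma 3 gives

$$\Psi\le C_3T(1+2\alpha\ln N).$$

Choose $\alpha$ and $t$ so that both bounds are at most $T\ln N/(4R)$ for large $N$. An $R$-approximation then distinguishes the two kinds of formula. The argument of Section 3.3, with $t$ constant, finishes the proof. ∎

### 4.2. Three-dimensional data with few mismatches

The preceding instances have inlier ratio at least $N^{-\alpha}$ in the satisfiable case, but this ratio tends to zero. In three dimensions, a different construction works at any fixed ratio below 1.

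**Theorem 3.** *Fix $P\ge3$, $D$, $\beta$, $\alpha$ and $\gamma_0\in(0,1)$. Consider only data with $\operatorname{con}(1,1/N)\ge\gamma_0N$. Under Gap-ETH, there are $R>1$ and $c_0>0$ such that the consensus cannot be $R$-approximated in time $O(2^{c_0(\log N/\log\log N)^2})$. Under ETH, there is $R>1$ for which polynomial time is impossible.*

**Proof.** Input coordinates after the third and output coordinates after the first are set to zero. Given a $\Delta$-formula, let $\kappa=\lceil\sqrt{\Delta n}\rceil$ and $k=(\Delta+3)\kappa$. Take $A$ as in Proposition 2, $K=4Ak$, $L=14K$ and $b=\lceil c^{-1}k\log L\rceil$, with $c$ small. Use the notation (6).

*Lines.* Give the variables distinct addresses $(a_1,a_2)\in\{0,\dots,\kappa-1\}^2$. Give the clauses distinct addresses $(a_1',a_2')\in\{\kappa,\dots,2\kappa-1\}^2$.

Assign to each occurrence of a variable in a clause a height $z\in\{0,\dots,k\}$, so that occurrences with the same $a_2$ or the same $a_1'$ have different heights. Each occurrence conflicts with fewer than $k$ others, so this can be done greedily. For each occurrence, mark the points

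$$(a_1,a_2,z),\qquad(a_1',a_2,z),\qquad(a_1',a_2',z).$$

Take the vertical line through every address, and for every occurrence the two horizontal lines joining its consecutive marks. There are at most $n+7m\le10m$ lines. By the choice of heights and address ranges, each horizontal line contains only its own two marks. Each vertical line contains one mark for each occurrence belonging to its variable or clause.

A *pattern* on a line is a 0–1 function on its points in $\{0,\dots,k\}^3$ that vanishes at unmarked points and meets one further condition. On a clause line, its values at the marks must satisfy the clause. On any other line, they must be equal. Each line has at most seven patterns. A pattern $\pi$ extends to an integer-valued polynomial $g_\pi$ of degree at most $k$ along the line.

*Matches.* On each line, use the $L$ positions $\mathbf u$ whose free coordinate lies in $\{0,\dots,L-1\}$. Let $T_1$ be the total number of positions, counted separately for each line. At each position, create a match with input $\mathbf x(\mathbf u)$ for every distinct output $\eta g_\pi(\mathbf u)$.

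The interpolant of any 0–1 function on $\{0,\dots,k\}^3$ has coefficients of absolute value at most $(k+1)^{3(k+1)}\le2^{6b}$. Thus Lemma 1(a) applies to these polynomials, and the outputs lie in the required range.

Add $T_0=\lceil7/(1-\gamma_0)\rceil T_1$ copies of the match with input $\mathbf x(0,\kappa,0)$ and output zero. The point $(0,\kappa,0)$ is unmarked, and the zero field already fits a $\gamma_0$ fraction of the data. Repeat all matches $\mu$ times so that $2^{Ab-1}<N\le2^{Ab}$. Then $N^{-\alpha}\le2^{-b}\eta$, so a field can fit at most one output at each position.

*Satisfiable formulas.* Give each mark the value of its variable in a satisfying assignment, and give all other grid points the value 0. The tensor interpolant of these values restricts to a pattern polynomial on every line. Lemma 1(a) gives $\operatorname{con}(1,1/N)\ge\mu(T_0+T_1)$.

*$\delta$-far formulas.* Let $\|\mathbf f\|_{\mathcal H}\le N$. Apply Lemma 1(b) to its first component, and put $g=q/\eta$. Call a line *good* if $\mathbf f$ fits an output to within $N^{-\alpha}$ at more than $L/2=7K$ of its positions.

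On a good line, some pattern satisfies $|g-g_\pi|\le2^{1-b}$ at $K+1$ distinct integers. Lagrange interpolation then gives

$$|g-g_\pi|\le(K+1)L^K2^{1-b}<\tfrac12$$

whenever the free coordinate lies in $[0,L]$. So rounding $g$ at the marks of a good line recovers a pattern.

Read each variable from its line if that line is good, and set it arbitrarily otherwise. A clause is satisfied whenever its own line, its horizontal lines and the lines of its variables are all good. Each line is involved in at most $\Delta$ clauses. Hence at least $\delta m/\Delta$ lines are not good, and

$$\operatorname{con}(N,N^{-\alpha})\le\mu\left(T_0+\Big(1-\frac\delta{20\Delta}\Big)T_1\right).$$

Since $T_0/T_1$ is constant, the two cases differ by a constant factor greater than 1.

Finally, $\log N\asymp\sqrt n\log n$. Thus $(\log N/\log\log N)^2\asymp n$, and the reduction takes time $2^{O(\sqrt n\log n)}$. Both assertions follow from Section 2.2. ∎

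## 5. Conclusion

For a fixed Gaussian kernel at inverse polynomial tolerance, $M\asymp(\log N/\log\log N)^P$ basis functions suffice for sparse approximation. Under ETH, this number is also the exponent of the cost of global consensus maximization. Under Gap-ETH, accepting a constant fraction of the optimum does not change its order, either for the consensus or for the VFC log posterior. A worst-case guarantee of this kind for SparseVFC, or for any other polynomial-time method, would contradict ETH or its randomized version.

The results do not conflict with the good empirical behaviour reported in [2]. Our instances have repeated inputs concentrated in a small part of the domain, they use a fine tolerance, and they are not rescaled to unit variance.

Three questions remain open: (i) whether planar data with a constant inlier ratio admit a polynomial-time constant-factor approximation; (ii) whether the bounds persist for well-spread inputs; and (iii) whether the factor $(\log\log N)^P$ in Table 1 can be removed for growing $R$.

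## Appendix A. Likelihood of an almost regular grid

**Proof of Lemma 3.** We first show that there is a constant $B\ge\sqrt D$, depending only on $D$, such that

$$\sum_{\mathbf j\in\mathbb Z^D,\ \|\mathbf j-\mathbf z'\|>B}\phi_s(\mathbf j-\mathbf z')\le1\qquad\text{for all }s>0,\ \mathbf z'\in\mathbb R^D. \tag{13}$$

For $s\ge1$, Poisson summation bounds the sum over all of $\mathbb Z^D$ by $1+O(e^{-2\pi^2s^2})$. The lattice point nearest to $\mathbf z'$ is omitted from (13), and its term is at least $(2\pi s^2)^{-D/2}e^{-D/8}$. This proves (13) for all $s$ above some constant $s_0\ge1$.

For $s\le s_0$ and $B\ge\sqrt D\,s_0$, every term in (13) is at most its value at $s=s_0$. The resulting Gaussian tail is below 1 for large $B$, uniformly in $\mathbf z'$. This proves (13).

Now take $\mathbf z'=\mathbf z/\eta$ and $s=\sigma/\eta$. Call $\mathbf j\in J$ *far* if $\|\mathbf j-\mathbf z'\|>B$. Only $O(1)$ indices are not far, and each contributes at most $D\ln(1/\sigma)$.

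For all $\sigma$ we have $\|\nabla\phi_\sigma(\mathbf y)\|=O(\|\mathbf y\|^{-D-1})$. For a far index, the segment from $\mathbf y_{\mathbf j}$ to $\eta\mathbf j$ stays at distance at least $\eta/2$ from $\mathbf z$. Replacing $\mathbf y_{\mathbf j}$ by $\eta\mathbf j$ therefore changes the density by $O(\eta^{-D-1}\eta^{2D+1})=O(\eta^D)$. Since $|J|=\eta^{-D}$, inequality (13) gives

$$\sum_{\mathbf j\text{ far}}\phi_\sigma(\mathbf y_{\mathbf j}-\mathbf z)\le\eta^{-D}+O(1).$$

There are at least $\eta^{-D}-O(1)$ far indices. By $\ln(1+x)\le x$, their total contribution is at most

$$\gamma\sum_{\mathbf j\text{ far}}\big(\phi_\sigma(\mathbf y_{\mathbf j}-\mathbf z)-1\big)\le O(1).$$

All constants depend only on $D$. ∎
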